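# EXACT PENALIZATION IN THE PRESENCE OF ABNORMAL MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke's exact penalization theorem for the convex composite problem $\min f+h\circ g$ in finite dimensions assumes that there is no nonzero abnormal multiplier. We first show that it is enough to have calmness along a closed convex cone of perturbations whose polar contains no such multiplier. We then remove the constraint qualification for almost every right-hand side. With $n$ variables, $1\le p<n$ equality constraints, and $h$ semialgebraic, it suffices that the data have smoothness greater than $n-p+1$, except for one equality constraint, which need only be locally Lipschitz. The exponent cannot be lowered, and a second exception is not possible. If the objective is also perturbed linearly, the critical smoothness is found for arbitrary closed convex $h$, apart from borderline cases. When $p\ge2$ and the other data are $C^{1,\beta}$, the critical smoothness of the equality constraints is $\max\{(n-p+2)/2,\ (1-\beta)(n-p+1)\}$.

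**Key words.** exact penalty functions, calmness, constraint qualification, convex composite optimization, Sard's theorem

**AMS(MOS) subject classifications.** 49J52, 90C30, 90C31, 58K05

## 1. Introduction

The penalty functions of Eremin [12] and Zangwill [29] are of interest because a finite penalty parameter can reproduce a constrained minimizer. Burke [5] develops the theory of constrained optimization from this property. His existence theorem [5, Thm. 2.5] concerns the minimization of $f+h\circ g$, where $f$ is lower semicontinuous, $g$ is locally Lipschitz, and $h$ is closed and convex. It states that a local solution with no nonzero abnormal multiplier remains a local solution when $h$ is replaced by its $\alpha$-Lipschitz envelope, for all large $\alpha$. Later work replaces this constraint qualification by error bounds and by conditions that imply them [9], [15].

The problem $\min\{x:x^2=0\}$ shows that some hypothesis is needed at an individual right-hand side. One may still ask whether it is needed outside a negligible set of right-hand sides. Exactness is known on a dense set [6], and almost everywhere when all the constraints are inequalities [8, Prop. 6.4.5]. For equality constraints, the known almost-everywhere results verify a constraint qualification by Sard's theorem or by its tame analogue [2], [11], [17], [26]. They therefore require all the constraint functions to be smooth, or all of them to be tame. We show that one equality constraint may be an arbitrary Lipschitz function, because smoothness of the objective can take the place of regularity of that constraint.

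In §2 we prove a pointwise theorem that contains Burke's theorem, and we use it to dispose of the inequality constraints. In §3 we treat a single equality constraint by counting the wells of the objective. The main results, Theorems 4.1 and 4.2, are in §4. They hold outside a null set of perturbations, and Theorem 4.1(1) requires $h$ to be semialgebraic. In §5 we show that the smoothness exponents cannot be lowered; the constructions are in the appendix. The cases of equality in the strict inequalities of §4 are not settled in general. Earlier work is reviewed in §6.

The Euclidean norm is $|\cdot|$, and "almost every" refers to Lebesgue measure. We write $K^0$ for the polar of a cone $K$, and $N(z|C)$ for the normal cone to a convex set $C$. The symbol $\partial$ denotes the convex subdifferential, or Clarke's subdifferential or Jacobian [8]. The regular and horizon subdifferentials [24] are $\widehat\partial$ and $\partial^\infty$.

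For $r\ge1$, write $r=l+\gamma$ with $l$ an integer and $0<\gamma\le1$. Then $\Lambda^r$ denotes the maps that are locally of class $C^{l,\gamma}$. Thus $\Lambda^1$ consists of the locally Lipschitz maps, and $\Lambda^2=C^{1,1}_{\rm loc}$.

For $0\le\beta\le1$, a locally Lipschitz function $F$ is *$\beta$-semiconvex* if on each compact subset of its domain there is a $\sigma>0$ with

$$\langle \xi-\xi',x-x'\rangle\ge-\sigma|x-x'|^{1+\beta}\qquad(\xi\in\partial F(x),\ \xi'\in\partial F(x')).\tag{1.1}$$

This class contains the finite convex functions and the functions in $\Lambda^{1+\beta}$. By Clarke's calculus and Taylor's formula, it is closed under sums and under $F\mapsto F\circ\theta$ for $\theta\in\Lambda^{1+\beta}$.

## 2. Calmness along a cone of perturbations

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $g:\mathbb R^n\to\mathbb R^m$ be continuous, and let $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and convex. Consider

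$$(\mathcal Q_{u,v})\qquad \text{minimize }\ \Phi(x,u):=f(x)-\langle v,x\rangle+h(g(x)-u)\ \text{ over }x .$$

Local solutions are always understood to have finite value. Put

$$h_\alpha(z):=\inf_{z'}\{h(z')+\alpha|z-z'|\},\qquad q_\alpha(x):=f(x)-\langle v,x\rangle+h_\alpha(g(x)-u).$$

When $h$ is the indicator of $C$, we have $h_\alpha=\alpha\operatorname{dist}(\cdot|C)$.

**DEFINITION 2.1.** A local solution $\bar x$ is *exact* if, for some $\alpha$, we have $q_\alpha(x)\ge\Phi(\bar x,u)$ for all $x$ near $\bar x$. It is *calm along* a closed cone $K\subset\mathbb R^m$ if there are $\alpha,\varepsilon>0$ such that

$$\Phi(x,u+d)+\alpha|d|\ge\Phi(\bar x,u)\qquad(|x-\bar x|\le\varepsilon,\ d\in K,\ |d|\le\varepsilon).\tag{2.1}$$

Its cone of *abnormal multipliers* is $Y:=\{y:(0,-y)\in\partial^\infty\Phi(\bar x,u)\}$.

An exact solution is a local minimizer of $q_\alpha$ for all large $\alpha$, which is the conclusion of [5, Thm. 2.5]. We have $q_\alpha(x)=\inf_d\{\Phi(x,u+d)+\alpha|d|\}$, and $\Phi(x,u+d)\ge-c(1+|d|)$ for $x$ near $\bar x$. Hence, as in [5, Thm. 2.1], exactness is equivalent to calmness along $\mathbb R^m$.

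If $(\xi,-y)\in\widehat\partial\Phi(x,u)$, then $y\in\partial h(g(x)-u)$. Passing to the limit gives

$$Y\subset N(g(\bar x)-u\,|\operatorname{dom}h).\tag{2.2}$$

If $g$ is locally Lipschitz, then also $\xi+v\in\widehat\partial(f+\langle y,g\rangle)(x)$. The sum rule [24, 10.10] and a passage to the limit then give

$$0\in\partial^\infty f(\bar x)+\partial g(\bar x)^Ty\qquad(y\in Y).\tag{2.3}$$

Thus the qualification [5, (2.9)] implies $Y=\{0\}$.

**THEOREM 2.1.** *Let $\bar x$ be a local solution to $\mathcal Q_{u,v}$, and let $K$ be a closed convex cone with $Y\cap K^0=\{0\}$. Then $\bar x$ is exact if and only if it is calm along $K$.*

*Proof.* Only sufficiency needs proof. Normalize $u=0$ and $\Phi(\bar x,0)=0$, and let (2.1) hold. Suppose that $\bar x$ is not exact. Then there are $(x_j',u_j')\to(\bar x,0)$ with $\Phi(x_j',u_j')+j|u_j'|<0$. Let $(x_j,u_j,d_j)$ minimize

$$\Phi(x,u)+(\alpha+1)|d|+j|u-d|+|x-x_j'|^2$$

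subject to $|x-\bar x|\le\varepsilon$, $|u|\le\varepsilon$, $d\in K$, and $|d|\le\varepsilon$.

For large $j$ the minimum is negative. Hence $u_j\ne d_j$ by (2.1), and $u_j-d_j\to0$. Every cluster point $(\hat x,\hat d,\hat d)$ satisfies

$$\Phi(\hat x,\hat d)+(\alpha+1)|\hat d|+|\hat x-\bar x|^2\le0,$$

so (2.1) gives $\hat x=\bar x$ and $\hat d=0$. Since $\Phi(x_j,u_j)<0$, lower semicontinuity gives $\Phi(x_j,u_j)\to0$.

Set $y_j:=(u_j-d_j)/|u_j-d_j|$. For large $j$, optimality in $(x,u)$ and in $d$ yields

$$(-2(x_j-x_j'),-jy_j)\in\widehat\partial\Phi(x_j,u_j),\qquad j\langle y_j,e\rangle\le(\alpha+1)|e|\quad(e\in K).$$

Dividing by $j$, we see that every cluster point of $\{y_j\}$ is a unit vector in $Y\cap K^0$. This is a contradiction. □

*Remark.* The choice $K=\{0\}$ gives [5, Thm. 2.5], and the choice $K=\mathbb R^m$ gives the equivalence of calmness and exactness. Below, $K$ will be a ray or a subspace.

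We shall apply Fubini's theorem to sets of parameters for which there is a solution with, or without, certain calmness properties. These sets are measurable. Indeed, the set of $(x,u,v)$ at which $x$ is calm along $K$ is the union, over closed rational balls $U$ and integers $j$, of the Borel sets defined by

$$x\in\operatorname{int}U,\quad \Phi(x,u)<\infty,\quad \Phi(x,u)\le\min\{\Phi(x',u+d)+j|d|:x'\in U,\ d\in K,\ |d|\le1/j\}.$$

The case $K=\{0\}$ describes the local solutions, and projections of Borel sets are Lebesgue measurable.

**THEOREM 2.2.** *Fix $v$. For almost every $u$, every local solution to $\mathcal Q_{u,v}$ for which $Y\setminus\{0\}$ lies in an open half-space $\{y:\langle y,d\rangle>0\}$ is exact.*

*Proof.* For a closed rational ball $U$ and an integer $L$, put $V(u):=\min\{L,\min_U\Phi(\cdot,u)\}$. This function is finite and lower semicontinuous.

The Denjoy–Young–Saks theorem [25, Chap. IX] implies the following for any real function of one variable: at almost every point where the upper left derivate is less than $+\infty$, the lower right derivate is greater than $-\infty$. By Fubini's theorem, for almost every $u$, for all $U$ and $L$, and for all rational $d\ne0$,

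$$\liminf_{t\downarrow0}\frac{V(u-td)-V(u)}t>-\infty\ \Longrightarrow\ \liminf_{t\downarrow0}\frac{V(u+td)-V(u)}t>-\infty.\tag{2.4}$$

Fix such a $u$ and a solution $\bar x$ as in the statement. Since $Y$ is a closed cone, we may take $d$ rational and nonzero.

We claim that $\bar x$ is calm along $-\mathbb R_+d$. If it is not, repeat the preceding proof for $\widetilde\Phi(x,t):=\Phi(x,u-td)$, with $K=\{0\}$ and with $t$ restricted to $[0,\varepsilon]$. The minimizers have $t_j>0$, so $(0,-1)\in\partial^\infty\widetilde\Phi(\bar x,0)$. No nonzero $y\in Y$ is orthogonal to $d$, so the chain rule [24, Thm. 10.6] applies. It gives $y\in Y$ with $\langle y,d\rangle=-1$, which is impossible.

Now take $L>\Phi(\bar x,u)$ and a small $U$ with $\bar x\in\operatorname{int}U$. Then $V(u)=\Phi(\bar x,u)$, and the left side of (2.4) holds. The right side shows that $\bar x$ is calm along $\mathbb R_+d$. Apply Theorem 2.1 with $K=\mathbb R_+d$. □

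Let $p$ be the codimension of the affine hull of $\operatorname{dom}h$. After an isometry of $\mathbb R^m$, we may write $g=(E,G)$ and $u=(a,b)$ in $\mathbb R^p\times\mathbb R^{m-p}$, so that $\mathcal Q_{u,v}$ becomes

$$\text{minimize }\ f(x)-\langle v,x\rangle+k(G(x)-b)\quad\text{subject to }E(x)=a.$$

Here $k$ is closed and convex, and $\operatorname{int}\operatorname{dom}k\ne\emptyset$. If $m=p$, then $k$ and $G$ are absent. We call the components of $E$ the *equality constraints*. Set $K_0:=\{0\}\times\mathbb R^{m-p}$ and

$$\varphi_\alpha:=f+k_\alpha(G(\cdot)-b).$$

**COROLLARY 2.2.1.** *For every $v$ and almost every $u$, every local solution $\bar x$ is calm along $K_0$. Equivalently, for all large $\alpha$, the point $\bar x$ is a local minimizer of $\varphi_\alpha-\langle v,\cdot\rangle$ on $\{E=a\}$, and $k_\alpha=k$ at $G(\bar x)-b$.*

*Proof.* Fix $a$, and add the indicator of $\{E=a\}$ to $f$. Let $z_0\in\operatorname{int}\operatorname{dom}k$. By (2.2), every nonzero abnormal multiplier of the resulting problem satisfies $\langle y,G(\bar x)-b-z_0\rangle>0$. Apply Theorem 2.2 and Fubini's theorem. □

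In particular, when $p=0$ no constraint qualification and no smoothness are needed for almost every $u$.

## 3. One equality constraint: the wells of the objective

Let $O\subset\mathbb R^\nu$ be open, let $F:O\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $\psi:O\to\mathbb R$ be continuous. Consider

$$(\mathcal S_\tau)\qquad\text{minimize }F(x)\quad\text{subject to }\psi(x)=\tau .$$

A local solution is exact when it is a local minimizer of $F+\alpha|\psi-\tau|$ for some $\alpha$.

**DEFINITION 3.1.** Let $B\subset O$ be a closed cube and let $\eta\ge0$. An *$\eta$-well* of $F$ on $B$ is a relatively open set $U\subset B$ such that

$$\inf_UF+\eta<\inf_{\operatorname{bdry}U}F.$$

The boundary is taken relative to $B$, and $\inf\emptyset=+\infty$. Let $\omega(\eta)$ be the supremum of the number of pairwise disjoint $\eta$-wells. We say that $F$ has *summable wells* on $B$ if $\int_0^1\omega(\eta)\,d\eta<\infty$.

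The function $F$ attains its minimum over each well, and any such minimizer is a local minimizer of $F$ on $B$.

**THEOREM 3.1.** *Suppose that $F$ has summable wells on every closed cube in $O$ with rational vertices. Then, for every continuous $\psi$ and almost every $\tau$, every local solution to $\mathcal S_\tau$ is exact.*

*Proof.* Fix such a cube $B$, and assume that $F\ge0$ on $B$. For an integer $L\ge1$, put

$$V(\tau):=\min\{L,\ \inf\{F(x):x\in B,\ \psi(x)=\tau\}\}.$$

We show that $V$ has bounded variation. Take $\tau_1<\dots<\tau_J$, and set $\tau_0=-\infty$ and $\tau_{J+1}=+\infty$. For $0\le t<L$, a *run at height $t$* is a maximal block $i,\dots,j$ of consecutive indices in $\{1,\dots,J\}$ on which $V(\tau_l)\le t$. Its *depth* is $t-\min_{i\le l\le j}V(\tau_l)$. Counting crossings of the height $t$ gives

$$\sum_l|V(\tau_{l+1})-V(\tau_l)|\le2\int_0^L\#\{\text{runs at height }t\}\,dt .$$

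A run of depth greater than $\eta$ determines the $\eta$-well $\{x\in B:\tau_{i-1}<\psi(x)<\tau_{j+1}\}$. Distinct runs at the same height determine disjoint sets.

Now consider the runs with depth in $(\eta,2\eta]$ whose heights lie in a progression $t_0+3\eta\mathbb Z$. Suppose that two of them have heights $t<t'$. All values on the second run are at least $t'-2\eta>t$. The first run is therefore contained in a different run at height $t'$, and the two wells are again disjoint. So there are at most $\omega(\eta)$ such runs.

Integrating over $t_0\in[0,3\eta)$, we find that the runs with depth in $(\eta,2\eta]$ contribute at most $3\eta\,\omega(\eta)$ to the integral. Runs of depth zero occur at only finitely many heights. Hence the variation of $V$ is at most

$$6\sum_{j\ge1}2^{-j}L\,\omega(2^{-j}L),$$

which is finite because $\omega$ is nonincreasing and integrable near $0$.

Thus, for almost every $\tau$, all of these countably many functions $V$ are differentiable at $\tau$. Let $\bar x$ be a local solution at such a level. Choose $L>F(\bar x)$ and a small cube $B$ containing $\bar x$ in its interior, so that $V(\tau)=F(\bar x)$. Since $V$ is bounded and differentiable at $\tau$, there is an $\alpha$ such that

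$$F(x)\ge V(\psi(x))\ge F(\bar x)-\alpha|\psi(x)-\tau|\qquad(x\in B).\quad\square$$

**LEMMA 3.2.** *The function $F$ has summable wells on a closed cube $B\subset O$ in each of the following cases.*

(1) *$F$ is convex on $B$.*

(2) *$F$ is semialgebraic.*

(3) *$F=\Gamma\circ\Theta$, where $\Gamma$ is semialgebraic and Lipschitz, and $\Theta\in\Lambda^s$ with $s>\nu$.*

*Proof.* (1) Suppose that two disjoint wells have minimizers $x_1,x_2$ with $F(x_1)\le F(x_2)$. The segment $[x_1,x_2]$ meets the boundary of the second well, where $F>F(x_2)$. This contradicts convexity, so $\omega\le1$.

(2) The local minimizers of $F$ on $B$ with finite value form a semialgebraic set. By cell decomposition [10, Chap. 3], this set is a finite union of connected pieces on which $F$ is continuous. There are only countably many local minimum values, so $F$ is constant on each piece.

A piece that contains a minimizer of a well cannot meet the boundary of that well, and so lies inside it. Hence $\omega(0)$ is at most the number of pieces. Cell decomposition with parameters bounds this number uniformly over any semialgebraic family of functions and cubes.

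(3) Divide $B$ into cubes $Q$ of side $\delta$. On each $Q$, a Taylor polynomial $P_Q$ of $\Theta$, of degree less than $s$, satisfies $|F-\Gamma\circ P_Q|\le C\delta^s$.

Let $\eta>2C\delta^s$. If an $\eta$-well $U$ has a minimizer in $Q$, then $U\cap Q$ is a $0$-well of $\Gamma\circ P_Q$ on $Q$. The uniform bound in (2) gives $\omega(\eta)\le C'\delta^{-\nu}$. Therefore $\omega(\eta)=O(\eta^{-\nu/s})$. □

**LEMMA 3.3.** *Let $F$ be locally Lipschitz. For almost every $\tau$, every local solution $x$ to $\mathcal S_\tau$ with $0\notin\partial F(x)$ is exact.*

*Proof.* Near such a point there are linear coordinates $(t,z)$ in which $F$ is strictly increasing in $t$. The map $(t,z)\mapsto(F(t,z),z)$ is then a homeomorphism onto an open set, and it turns $F$ into a linear function. Exactness for $\mathcal S_\tau$ is invariant under homeomorphisms. Apply Theorem 3.1 and Lemma 3.2(1) in countably many such charts. □

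We next replace $F$ by $F_v:=F-\langle v,\cdot\rangle$ and average over $v$.

**LEMMA 3.4.** *Let $F$ be $\beta$-semiconvex, let $B\subset O$ be a closed cube, and let $\varrho>0$. Divide $B$ into closed cubes $Q$ of side $\delta\le1$, and put*

$$V_Q:=\{v:|v|\le\varrho,\ v\in\partial F(x)+N(x|B)\text{ for some }x\in Q\}.$$

*Then $\sum_Q\operatorname{meas}V_Q\le C\delta^{-(1-\beta)\nu}$, with $C$ independent of $\delta$.*

*Proof.* The multifunction $\partial F+N(\cdot|B)$ satisfies (1.1) on $B$. Let $c_Q$ be the center of $Q$, and set $t:=5\sigma\delta^{\beta-1}$.

Suppose that $v+tc_Q=v'+tc_{Q'}$, where $v\in V_Q$ and $v'\in V_{Q'}$ arise from points $x$ and $x'$. Suppose also that $D:=|c_Q-c_{Q'}|\ge2\sqrt\nu\,\delta$. Then

$$-\tfrac94\sigma D^{1+\beta}\le\langle v-v',x-x'\rangle=-t\langle c_Q-c_{Q'},x-x'\rangle\le-\tfrac12tD^2 .$$

This gives $t\le\frac92\sigma\delta^{\beta-1}$, a contradiction.

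The compact sets $V_Q+tc_Q$ therefore overlap with multiplicity bounded in terms of $\nu$. All of them lie in a ball of radius $O(\delta^{\beta-1})$, and the estimate follows. □

**PROPOSITION 3.5.** *Let $F$ be $\beta$-semiconvex and let $\psi\in\Lambda^r$, where*

$$\max\{r,1+\beta\}>(1-\beta)\nu .$$

*For almost every $(\tau,v)$, every local minimizer of $F_v$ on $\{\psi=\tau\}$ is exact.*

*Proof.* Fix a rational cube $B$ and an integer $\varrho$, and use the notation of Lemma 3.4.

Suppose first that $1+\beta>(1-\beta)\nu$. By (1.1) and the mean value theorem [8, Thm. 2.3.7],

$$F_v\le\max\{F_v(x_1),F_v(x_2)\}+\sigma|x_1-x_2|^{1+\beta}\quad\text{on }[x_1,x_2]\subset B.$$

Put $\eta:=\sigma(\sqrt\nu\,\delta)^{1+\beta}$. As in Lemma 3.2(1), two disjoint $\eta$-wells of $F_v$ cannot have minimizers in the same cube $Q$. For $|v|\le\varrho$, the number of disjoint $\eta$-wells is thus at most $\#\{Q:v\in V_Q\}$.

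Let $\delta_j$ run through the dyadic subdivisions of $B$. By Lemma 3.4,

$$\int\sum_j\delta_j^{1+\beta}\,\#\{Q\text{ of side }\delta_j:v\in V_Q\}\,dv\le C\sum_j\delta_j^{1+\beta-(1-\beta)\nu}<\infty .$$

Hence $F_v$ has summable wells for almost every $v$, and Theorem 3.1 applies.

Otherwise $r>(1-\beta)\nu\ge1+\beta$, so $\psi$ is $C^1$. By Theorem 2.1, a solution $x$ that is not exact has $\nabla\psi(x)=0$. By Lemma 3.3, outside a null set of pairs $(\tau,v)$ it also satisfies $v\in\partial F(x)$. It therefore suffices to show that the compact set

$$\Sigma:=\{(\psi(x),v):x\in B,\ \nabla\psi(x)=0,\ v\in\partial F(x),\ |v|\le\varrho\}$$

is null.

We use Yomdin's estimate [28]. The values that a polynomial $P$ takes at the points of the unit cube where $|\nabla P|\le\varepsilon$ can be covered by a number of intervals of length $\varepsilon$ that depends only on $\nu$ and $\deg P$. Rescale $Q$ to the unit cube. There $\psi$ is within $C\delta^r$ of its Taylor polynomial in the $C^1$ norm, so its critical values on $Q$ have measure at most $C'\delta^r$. Consequently

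$$\operatorname{meas}\Sigma\le C'\delta^r\sum_Q\operatorname{meas}V_Q\le C''\delta^{\,r-(1-\beta)\nu}\to0.\quad\square$$

## 4. Exact penalization without a constraint qualification

We return to $\mathcal Q_{u,v}$, with $g=(E,G)$ as in §2. Throughout this section,

$$1\le p<n,\qquad \nu:=n-p+1 .$$

In the first theorem only the right-hand side is perturbed.

**THEOREM 4.1.** *For almost every $u$, every local solution to $\mathcal Q_{u,0}$ is exact under any one of the following hypotheses.*

(1) *$h$ is semialgebraic; $f$, $G$, and $E_1,\dots,E_{p-1}$ belong to $\Lambda^s$ for some $s>\nu$; and $E_p$ is locally Lipschitz.*

(2) *$E\in\Lambda^\nu$, and $f$ and $G$ are locally Lipschitz.*

(3) *$p=1$, $E$ is continuous, and the function $(x,b)\mapsto f(x)+k(G(x)-b)$ is convex or semialgebraic.*

*Remarks.* (1) Part (1) covers nonlinear, second-order cone, and semidefinite programming. Together with part (2), it shows that any one of the functions $f,E_1,\dots,E_p$ may be merely Lipschitz.

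(2) Under these hypotheses, the qualification [5, (2.9)] can fail at every feasible point of every level. Let $A\subset\mathbb R$ be a measurable set such that both $A$ and its complement meet every interval in positive measure. Take $m=p=1$ and $E(x)=\int_0^{x_1}1_A$. Then $0\in\partial E(x)$ for all $x$.

**THEOREM 4.2.** *Let $f$ be $\beta$-semiconvex, let $G\in\Lambda^{1+\beta}$, and let $E\in\Lambda^r$. For almost every $(u,v)$, every local solution to $\mathcal Q_{u,v}$ is exact in each of the following cases.*

(1) *$p=1$ and $\max\{r,1+\beta\}>(1-\beta)n$.*

(2) *$p\ge2$, $r\ge(\nu+1)/2$, and $r>(1-\beta)\nu$.*

The proofs use the following form of Sard's theorem. The case $\mu\le0$ goes back to Bates [1] and Moreira [21].

**THEOREM 4.3** (Ferone, Korobkov, and Roviello [13, Thm. 1.1]). *Let $H:\mathbb R^n\to\mathbb R^l$ belong to $\Lambda^r$, where $r>1$, and let $1\le c\le l\le n$. Put*

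$$Z:=\{x:\operatorname{rank}H'(x)\le l-c\},\qquad \mu:=n-l+c-cr.$$

*For almost every $a$, the set $Z\cap H^{-1}(a)$ has zero $\mu$-dimensional Hausdorff measure if $\mu>0$, and is empty if $\mu\le0$.*

*Proof of Theorems 4.1 and 4.2.* By Corollary 2.2.1, we need only consider solutions that are calm along $K_0$.

Under hypothesis 4.1(2), Theorem 4.3 with $c=1$ shows that $E'$ is surjective on $\{E=a\}$ for almost every $a$. By (2.3), $Y\cap K_0^0=\{0\}$, and Theorem 2.1 applies. The remaining cases are reduced to §3 in three steps.

*Step 1: all but one of the equality constraints are regular.* Write $R:=(E_1,\dots,E_{p-1})$ and $a=(a',\tau)$. We show that it suffices to consider solutions at which $R'$ has rank $p-1$. There is nothing to prove when $p=1$.

Under hypothesis 4.1(1), apply Theorem 4.3 to $R$ with $c=1$. Here $\mu=\nu+1-s<1$. For almost every $a'$, the critical points of $R$ in $\{R=a'\}$ thus form a set of zero one-dimensional Hausdorff measure. Its image under the Lipschitz function $E_p$ is null. By Fubini's theorem, $E$ maps the critical set of $R$ to a null set.

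Under hypothesis 4.2(2), apply Theorem 4.3 to $E$ with $c=2$. Here $\mu=\nu+1-2r\le0$. For almost every $a$, therefore, $\operatorname{rank}E'\ge p-1$ on $\{E=a\}$. It suffices to treat each of the finitely many orderings of the components of $E$.

*Step 2: elimination of the regular constraints.* By the implicit function theorem, the set where $R'$ has rank $p-1$ is covered by countably many open sets $\mathcal N$ of the following kind. There is a splitting $x=(\xi,\zeta)\in\mathbb R^\nu\times\mathbb R^{p-1}$ such that each set $\mathcal N\cap\{R=a'\}$ is a graph

$$\theta(\xi)=(\xi,\zeta(\xi)),\qquad \xi\in O,$$

over an open set $O$, with $\theta$ as smooth as $R$. When $p=1$, take $\theta$ to be the identity.

Split $v=(v_1,v_2)$ in the same way. Fix $\mathcal N$, $a'$, $b$, $v_2$, and an integer $\alpha$ so large that $k_\alpha$ is finite. Put

$$F:=\varphi_\alpha\circ\theta-\langle v_2,\zeta(\cdot)\rangle,\qquad\psi:=E_p\circ\theta .$$

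Let $\bar x=\theta(\bar\xi)$ be a local solution that is calm along $K_0$. For some such $\alpha$, we have $k_\alpha=k$ at $G(\bar x)-b$, and $\bar\xi$ is a local minimizer of $F_{v_1}$ on $\{\psi=\tau\}$.

Suppose that $\bar\xi$ is exact for this reduced problem. Since $k(z-d)\ge k_\alpha(z)-\alpha|d|$, it follows that $\bar x$ is calm along

$$K:=\{d\in\mathbb R^m:d_1=\dots=d_{p-1}=0\}.$$

If $p=1$, then $K=\mathbb R^m$. If $p\ge2$, then $f$ and $g$ are locally Lipschitz, and (2.3) together with the rank of $R'$ gives $Y\cap K^0=\{0\}$. In both cases $\bar x$ is exact, by Theorem 2.1.

By Fubini's theorem, it remains to prove that all local solutions of each reduced problem are exact. This is needed for almost every $\tau$ in Theorem 4.1, and for almost every $(\tau,v_1)$ in Theorem 4.2.

*Step 3: the reduced problem.* Under hypothesis 4.1(1), we have $F=\Gamma\circ\Theta$, where

$$\Gamma(t,z):=t+k_\alpha(z),\qquad \Theta:=(f\circ\theta,\ G\circ\theta-b)\in\Lambda^s.$$

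The function $\Gamma$ is semialgebraic and Lipschitz. Under hypothesis 4.1(3), the function

$$F(x)=\inf_{b'}\{f(x)+k(G(x)-b')+\alpha|b'-b|\}$$

is convex or semialgebraic. In both cases Lemma 3.2 and Theorem 3.1 apply.

Under hypothesis 4.2(1), $F$ is $\beta$-semiconvex and Proposition 3.5 applies.

Under hypothesis 4.2(2), put $\beta':=\min\{\beta,r-1\}$. Then $F$ is $\beta'$-semiconvex and $\psi\in\Lambda^r$. If $\beta'<\beta$, then $r<2$, which forces $\nu=2$ and $r\ge3/2$, so that $(1-\beta')\nu\le1<r$. Thus $r>(1-\beta')\nu$ in every case, and Proposition 3.5 applies again. □

## 5. Sharpness of the exponents

The exponents of §4 cannot be lowered, even for problems that have only equality constraints.

**THEOREM 5.1.** *Let $1\le p=m<n$ and $\nu=n-p+1$, and let $h$ be the indicator of $\{0\}$. In each of the following cases there are data such that, on a set of parameters of positive measure, global solutions exist and none of them is exact.*

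(1) *$1\le s<\nu$; two prescribed functions among $f,E_1,\dots,E_p$ belong to $\Lambda^s$ and the others are linear. The parameter is $u$, and $v=0$.*

(2) *$\max\{r,1+\beta\}<(1-\beta)\nu$, $f\in\Lambda^{1+\beta}$, and $E\in\Lambda^r$. The parameter is $(u,v)$.*

(3) *$p\ge2$, $r<(\nu+1)/2$, $f=0$, and $E\in\Lambda^r$. The parameter is $(u,v)$.*

*Remarks.* (1) The proof is given in Appendix A.

(2) Let $p\ge2$. If $(1-\beta)\nu>(\nu+1)/2$, then $1+\beta<3/2<(1-\beta)\nu$. Hence part (2) or part (3) applies whenever $r<\max\{(\nu+1)/2,(1-\beta)\nu\}$.

(3) An error bound at a solution makes that solution exact for every Lipschitz objective. For $p=1$, the constraint in part (1) therefore has no error bound at some feasible point, for each level in a set of positive measure. Yet by Theorem 4.1(1), every objective of smoothness greater than $n$ is exactly penalized by this same constraint at almost every level. Theorem 4.1(1) thus cannot be obtained by showing that error bounds hold throughout almost every feasible set.

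## 6. Historical review

Han and Mangasarian [16] obtain an exact penalty parameter from the Mangasarian–Fromovitz condition. Burke and Poliquin [7] and Burke [5] extend this to convex composite functions. The proof of Theorem 2.1 is a penalization argument of the kind used in [5, Appendix A]. Dolgopolik [9] and Guo and Ye [15] give later accounts of the approach through error bounds.

Clarke [8] proves calmness for almost every right-hand side of an inequality system by differentiating a monotone value function. Rockafellar [23] relates abnormal multipliers to directional Lipschitz properties of the value function, and Gollan [14] introduces a directional regularity condition. Borwein, Burke, and Lewis [3] study the differentiability of cone-monotone functions. Theorem 2.2 and its corollary are versions of these ideas for local solutions. Theorem 4.1(2) merely combines them with [1], and we include it for comparison.

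The closest earlier results to Theorems 4.1 and 4.2 begin with Spingarn and Rockafellar [26], who obtain linear independence of the active gradients from Sard's theorem. In the formulation of [2, Thm. 2.7], every constraint function is of class $C^{n-p+1}$. Ioffe [17], Drusvyatskiy, Ioffe, and Lewis [11], and Bolte, Hochart, and Pauwels [2] assume tameness instead. In sub-Riemannian geometry, Rifford [22] shows that abnormal minimizers of Goh-rank at most one can be handled by one-variable differentiation arguments. That is a precedent for the special role of a single equality constraint here.

The integral in Definition 3.1 is a form of Kronrod's linear variation [19], or of total persistence in degree zero. Counting by local polynomial approximation is Yomdin's method [28], and Buhovsky et al. [4] apply it to persistence. Lemma 3.4 is a discrete form of Minty's parametrization [20]. The constructions below are modeled on those of Whitney [27] and Kaufman [18]. To our knowledge, the use of summable wells to obtain exactness, Theorem 4.1(1), and the dependence on $\beta$ in Theorem 4.2 have not appeared before.

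## A. Appendix

We prove Theorem 5.1. Let $I$ be the cube $[-1,1]^\nu$, and suppose that finitely many disjoint cubes $S_i(I)=c_i+\lambda I$, called *children*, lie in $\operatorname{int}I$. For a smooth function $\chi$ supported in $\operatorname{int}I$ and for $0<\mu<1$, put

$$\chi[\mu]:=\sum_{j\ge0}\mu^j\sum_S\chi\circ S^{-1},$$

where $S$ runs over the $j$-fold compositions of the maps $S_i$. Then

$$\chi[\mu]=\chi+\mu\sum_i\chi[\mu]\circ S_i^{-1}.$$

The functions in the inner sum have disjoint supports, so the $j$th term has $\Lambda^r$ norm $O(\mu^j\lambda^{-jr})$. Hence

$$\chi[\mu]\in\Lambda^r\quad\text{whenever }\mu<\lambda^r.\tag{A.1}$$

*Proof of part* (2). Choose $\beta'\in(\beta,1)$ with $\max\{r,1+\beta'\}<(1-\beta')\nu$. For small $\lambda$, set

$$H:=5\nu,\qquad\rho:=\lambda^{\beta'},\qquad\mu:=\lambda\rho,\qquad\kappa:=16H\lambda/\rho .$$

Choose $M\ge c\kappa^{-\nu}$ disjoint cubes $o_l+4\kappa I$, $0\le l<M$, in $\operatorname{int}I$, where $c>0$ depends only on $\nu$. Choose a point $z_*\in\operatorname{int}I$ outside all of them. For small $\lambda$,

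$$1/M<\lambda^r,\qquad\mu M>1.\tag{A.2}$$

Let $D_l:=o_l+3\kappa I$, and let $T$ be the closure of $\bigcup_l\big((o_l+4\kappa I)\setminus D_l\big)$. The children are the cubes with centers

$$c_{l,e}:=o_l+\kappa e,\qquad e\in I\cap\tfrac{\rho}{2\sqrt\nu}\mathbb Z^\nu .$$

They are disjoint, and the child with index $(l,e)$ lies in $\operatorname{int}D_l$.

Let $\psi_0:=\sum_l(l/M)\chi_l$, where $\chi_l$ is smooth, takes values in $[0,1]$, equals $1$ on $D_l$, and is supported in $o_l+4\kappa I$. Let $\phi_0$ be a smooth function supported in $\operatorname{int}I$ with $|\phi_0|\le H$ and

$$\phi_0=H\ \text{ on }T,\qquad\phi_0(z_*)=-H,\qquad\phi_0(x)=\tfrac\kappa2|e|^2+\langle e,x-c_{l,e}\rangle\ \text{ on }c_{l,e}+\lambda I .$$

Put $\psi:=\psi_0[1/M]$ and $\phi:=\phi_0[\mu]$. By (A.1), $\psi\in\Lambda^r$ and $\phi\in\Lambda^{1+\beta}$. Moreover $\psi(I)=[0,1]$. For small $\lambda$, we have $|\phi|\le2H$ everywhere and $|\phi|\le2$ on the children.

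Write $\phi_w:=\phi-\langle w,\cdot\rangle$. For $|w|\le1$,

$$|\phi_w|\le2+\sqrt\nu\ \text{ on the children},\qquad\phi_w>2+\sqrt\nu\ \text{ on }T,\qquad\phi_w(z_*)\le-3-\sqrt\nu .\tag{A.3}$$

With $w':=(w-e)/\rho$ and $z\in I$, direct computation gives

$$\begin{aligned}\psi(c_{l,e}+\lambda z)&=(l+\psi(z))/M,\\ \phi_w(c_{l,e}+\lambda z)&=-\tfrac\kappa2|w|^2-\langle w,o_l\rangle+\mu\big[\,8H|w'|^2+\phi_{w'}(z)\,\big].\end{aligned}\tag{A.4}$$

Let $\tau\in(0,1)$ be irrational and let $|w|\le1$. Let $x$ minimize $\phi_w$ on the nonempty compact set $\{\psi=\tau\}$. Outside $T$ and the children, $\psi$ takes rational values. The level set therefore lies in the union of $T$ and the children with $l=\lfloor M\tau\rfloor$, and it meets each of those children. By (A.3), $x$ lies in one of them.

Some $e$ has $|w'|\le1/2$, and for that $e$ the bracket in (A.4) is at most $4H+\sqrt\nu/2$. If $|w'|>1$, the bracket is at least $6H-\sqrt\nu$, which is larger. Hence $x=c_{l,e}+\lambda z$, where $|w'|\le1$ and $z$ minimizes $\phi_{w'}$ on $\{\psi=M\tau-l\}$.

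The point $z$ satisfies the same hypotheses as $x$, so the argument can be repeated. For each $j$ we obtain a $j$-fold composition $S$ and a vector $w_j$ with $|w_j|\le1$ such that $S^{-1}x$ lies in a child and, on $I$,

$$\phi_w\circ S=\text{const}+\mu^j\phi_{w_j},\qquad\psi\circ S=\text{const}+M^{-j}\psi .$$

By (A.3), the points $x_j:=Sz_*$ satisfy

$$x_j\to x,\qquad\phi_w(x_j)\le\phi_w(x)-\mu^j,\qquad|\psi(x_j)-\tau|\le M^{-j}.$$

Since $\mu M>1$, the solution $x$ is not exact. On $\mathbb R^\nu\times\mathbb R^{p-1}$, take $f(x,t):=\phi(x)$ and $E(x,t):=(\psi(x),t)$. □

*Proof of part* (1). Repeat the construction with only $e=0$ and $w=0$, and with $\kappa:=\lambda$ and $\mu:=\lambda^{s'}$, where $s<s'<\nu$. Then $M\ge c\lambda^{-\nu}$, so (A.2) holds with $r=s$, and $\phi,\psi\in\Lambda^s$. The same argument shows that no minimizer of $\phi$ on $\{\psi=\tau\}$ is exact when $\tau\in(0,1)$ is irrational.

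If the two prescribed functions are $f$ and $E_1$, define $f$ and $E$ as before. If they are $E_1$ and $E_2$, take

$$f(x,t):=t_1,\qquad E(x,t):=(\psi(x),\ t_1-\phi(x),\ t_2,\dots,t_{p-1}).$$

The other cases follow by relabeling. □

*Proof of part* (3). We may assume that $r>1$. Work in dimension $\nu+1$, with $M^2$ children indexed by $i=(l_1,l_2)\in\{0,\dots,M-1\}^2$, where $M\ge c\lambda^{-(\nu+1)/2}$. For small $\lambda$ we have $1/M<\lambda^r$.

Choose smooth cutoff functions $\chi_i$ and $\chi_i'$ such that $\chi_i'=1$ on the $i$th child, $\chi_i=1$ on the support of $\chi_i'$, and the $\chi_i$ have disjoint supports in $\operatorname{int}I$. Put

$$\Psi_0:=\frac1M\sum_i(l_1\chi_i,\ l_2\chi_i'),\qquad\Psi:=\Psi_0[1/M]\in\Lambda^r .$$

Let $\mathcal C$ be the Cantor set of points that belong to a cube of every generation. On $\mathcal C$ every term of the series has zero derivative, so $\Psi'=0$ there. For $x\in\mathcal C$, the base-$M$ digits of the coordinates of $\Psi(x)$ are the successive indices of the cubes containing $x$.

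At every point, at least one coordinate of $\Psi_0$ is rational. It follows that $\Psi(x)$ has a rational coordinate whenever $x\notin\mathcal C$. Consequently, if both coordinates of $\tau\in(0,1)^2$ are irrational, then $\Psi^{-1}(\tau)$ is a single point $x\in\mathcal C$.

This point minimizes $-\langle w,\cdot\rangle$ on $\{\Psi=\tau\}$ for every $w$. Since $\Psi'(x)=0$, it is not exact when $w\ne0$. Take $E(x,t):=(\Psi(x),t)$ on $\mathbb R^{\nu+1}\times\mathbb R^{p-2}$. □
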